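# Learning rotations without projections or a learning rate

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hazan, Kale and Warmuth showed that rotations of $\mathbb{R}^n$, $n\ge2$, can be learned online from $T$ pairs of unit vectors with expected regret at most $2\sqrt{nT}$ against the best orthogonal matrix. Their proof and its later refinement both analyze projected gradient descent. We prove this guarantee for a different algorithm, using the two-inequality argument of the Perceptron convergence theorem. There is no matrix decomposition, no projection and no parameter to tune. The algorithm takes $O(n^2)$ time per round, and its expected regret is at most $\sqrt{2(n+1)T}\le 2\sqrt{nT}$ for all $T$ simultaneously.

## 1 Description of the Problem

Let $n\ge2$. In round $t$ the learner sees a unit vector $\mathbf x_t\in\mathbb R^n$, picks a possibly random rotation $\mathbf R_t\in\mathcal{SO}(n)$, and predicts $\hat{\mathbf y}_t=\mathbf R_t\mathbf x_t$. It then sees a unit vector $\mathbf y_t$ and pays

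$$L_t(\mathbf R_t)=\tfrac12\|\hat{\mathbf y}_t-\mathbf y_t\|^2=1-\mathbf y_t\cdot\hat{\mathbf y}_t .$$

The sequence of examples is arbitrary but fixed, and expectations refer to the learner's coins.

Smith and Warmuth [SW08] posed this problem. The main theorem of the corrigendum [HKW10b, Theorem 4] gives an algorithm that knows $T$, takes $O(n^3)$ time per round, and guarantees

$$\sum_{t=1}^T\mathbf E[L_t(\mathbf R_t)]-\min_{\mathbf U\in\mathcal O(n)}\sum_{t=1}^TL_t(\mathbf U)\le2\sqrt{nT}.\tag{1}$$

We prove (1) in the same protocol and against the same class $\mathcal O(n)$ of all orthogonal matrices. The simplification comes from changing the algorithm. Section 3 contains the whole proof, and its only outside ingredient is the Cauchy–Schwarz inequality.

We write $\mathbf A\bullet\mathbf B=\sum_{ij}A_{ij}B_{ij}$ and $\|\mathbf A\|_F^2=\mathbf A\bullet\mathbf A$. For a unit vector $\mathbf x$ we have $(\mathbf g\mathbf x^\top)\bullet\mathbf A=\mathbf g\cdot\mathbf A\mathbf x$ and $\|\mathbf g\mathbf x^\top\|_F=\|\mathbf g\|$. An orthogonal matrix has $\|\mathbf U\|_F^2=n$.

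## 2 Earlier Regret Bounds via Projections

The corrigendum, which repairs [HKW10a], runs gradient descent on the convex hull of $\mathcal O(n)$. It identifies this hull, and uses the singular value decomposition both to project onto it and to round its points. The journal version [HKW16] has the simplest earlier proof we know. It runs gradient descent over all matrices, with projections tailored to the current instance. It obtains regret $\sqrt{nT}$ and shows that this order is optimal. Methods that smooth the trace norm [JMMM26] avoid quadratic projections, but use polar factors or matrix square roots.

Both gradient descent proofs choose a convex set, compute the projection onto it, apply the Pythagorean inequality for convex sets, telescope the distance to the comparator, and tune a learning rate. We replace these steps by keeping one extra number next to the weight matrix. The regret is then at most a linear function of the algorithm's state, and the squared length of the state grows by at most 2 per round.

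The ideas behind this have several sources.

- Comparing a linear function of the state with its length is Novikoff's analysis of the Perceptron [Nov62]. Keeping a sum short by giving each new term a nonpositive inner product with it is also Blackwell's argument [Bla56].
- An extra coordinate replaces the learning rate in the conic Blackwell algorithms [ABH11, GK21, GKO26], which project onto a cone.
- Bernstein and Shimkin [BS15] remove the projection from Blackwell's method by tracking the difference between actual and target payoffs. This is the general scheme closest to ours.
- Deleting the outward component of a gradient appears in Cutkosky's reduction for constrained learning [Cut20].
- Choosing the predicted vector first and the rotation afterwards comes from [HKW10b]. Randomizing only the sign of that vector comes from [HKW16].

Our contribution is the explicit update below and the short proof that it allows.

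## 3 Optimal Regret via the Perceptron Argument

We first let the learner predict any unit vector, and supply the rotation in Section 3.1.

The state is a matrix $\mathbf W_t$ and a real threshold $b_t$, which may be negative. If the length of $\mathbf W_t\mathbf x_t$ reaches the threshold, the learner predicts its direction. Otherwise it gives that direction a random sign.

**Algorithm 1** Perceptron with a learned threshold

Set $\mathbf W_1=\mathbf 0$ and $b_1=0$. For $t=1,2,\dots$:

1. Receive $\mathbf x_t$. Write $\mathbf W_t\mathbf x_t=r_t\mathbf d_t$ with $r_t\ge0$ and $\|\mathbf d_t\|=1$, taking $\mathbf d_t=\mathbf x_t$ if $r_t=0$.
2. Let $\mathbf p_t=(r_t/b_t)\mathbf d_t$ if $r_t<b_t$, and $\mathbf p_t=\mathbf d_t$ otherwise.
3. Predict $\hat{\mathbf y}_t=\pm\mathbf d_t$ with probabilities $(1\pm\|\mathbf p_t\|)/2$, and receive $\mathbf y_t$.
4. Let $\alpha_t=0$ if $r_t<b_t$, and $\alpha_t=\max\{\mathbf y_t\cdot\mathbf d_t,0\}$ otherwise.
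5. Set $\mathbf W_{t+1}=\mathbf W_t+\mathbf g_t\mathbf x_t^\top$ and $b_{t+1}=b_t+c_t$, where
$$\mathbf g_t=\mathbf y_t-\alpha_t\mathbf d_t,\qquad c_t=\alpha_t-\mathbf y_t\cdot\mathbf p_t .$$

The state does not depend on the coins, and $\mathbf E[\hat{\mathbf y}_t]=\mathbf p_t$. The expected regret against $\mathbf U\in\mathcal O(n)$ is therefore

$$\mathrm{Regret}_T(\mathbf U)=\sum_{t=1}^T\mathbf y_t\cdot(\mathbf U\mathbf x_t-\mathbf p_t).$$

**Theorem 1** *For every sequence of pairs of unit vectors, every $T$ and every $\mathbf U\in\mathcal O(n)$, Algorithm 1 has $\mathrm{Regret}_T(\mathbf U)\le\sqrt{2(n+1)T}$.*

**Proof:** *The state bounds the regret.* Summing the updates gives

$$\mathbf W_{T+1}\bullet\mathbf U+b_{T+1}=\mathrm{Regret}_T(\mathbf U)+\sum_{t=1}^T\alpha_t(1-\mathbf d_t\cdot\mathbf U\mathbf x_t)\ \ge\ \mathrm{Regret}_T(\mathbf U),\tag{2}$$

because $\alpha_t\ge0$ and both $\mathbf d_t$ and $\mathbf U\mathbf x_t$ are unit vectors.

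*The state stays short.* The inner product of the step $(\mathbf g_t\mathbf x_t^\top,c_t)$ with the state $(\mathbf W_t,b_t)$ is

$$\mathbf g_t\cdot\mathbf W_t\mathbf x_t+c_tb_t=\mathbf y_t\cdot(r_t\mathbf d_t-b_t\mathbf p_t)-\alpha_t(r_t-b_t)\ \le\ 0.\tag{3}$$

Indeed, the middle expression is $0$ if $r_t<b_t$, and is $(r_t-b_t)(\mathbf y_t\cdot\mathbf d_t-\alpha_t)\le 0$ otherwise. Also $\|\mathbf g_t\|^2=1-\alpha_t^2\le1$, and $|c_t|\le1$ since $c_t$ is $0$ or $-\mathbf y_t\cdot\mathbf p_t$. Expanding the square in each round gives

$$\|\mathbf W_{T+1}\|_F^2+b_{T+1}^2\ \le\ \sum_{t=1}^T\big(\|\mathbf g_t\|^2+c_t^2\big)\ \le\ 2T.\tag{4}$$

The pair $(\mathbf U,1)$ has length $\sqrt{n+1}$. By Cauchy–Schwarz, the left side of (2) is at most $\sqrt{n+1}\,\sqrt{2T}$. ■

### 3.1 From Unit Vectors to Rotations

For $\mathbf v\ne\mathbf 0$, let $\mathbf H_{\mathbf v}=\mathbf I-2\mathbf v\mathbf v^\top/\|\mathbf v\|^2$ be the usual reflection. Put $\mathbf v=\mathbf x_t+\hat{\mathbf y}_t$. If this sum is zero, let $\mathbf v$ instead be any nonzero vector orthogonal to $\mathbf x_t$, which exists since $n\ge2$. In both cases $\mathbf H_{\mathbf v}(-\mathbf x_t)=\hat{\mathbf y}_t$, in the first case because $\|\mathbf v\|^2=2\,\mathbf v\cdot\mathbf x_t$.

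Algorithm 2 runs Algorithm 1 and plays $\mathbf R_t=\mathbf H_{\mathbf v}\mathbf H_{\mathbf x_t}$. This product of two reflections is a rotation, and it maps $\mathbf x_t$ to $\hat{\mathbf y}_t$. So Theorem 1 gives (1):

**Theorem 2** *Let $n\ge2$. For every sequence of pairs of unit vectors and every $T$, the random rotations of Algorithm 2 satisfy*

$$\sum_{t=1}^T\mathbf E[L_t(\mathbf R_t)]-\min_{\mathbf U\in\mathcal O(n)}\sum_{t=1}^TL_t(\mathbf U)\ \le\ \sqrt{2(n+1)T}\ \le\ 2\sqrt{nT}.$$

A round consists of a constant number of matrix-vector products and rank-one updates, so it takes $O(n^2)$ time.

## 4 A final remark

The corrigendum closes by asking whether $T$ can be replaced by the loss $L$ of the best rotation. As we recall, Nie's thesis [Nie15] obtains such a bound for gradient descent, so we claim no priority for it. Here one follows from (2) and (4), with the same algorithm and without knowledge of $L$.

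**Corollary 3** *In the setting of Theorem 2, if $\mathbf U\in\mathcal O(n)$ has total loss $L$ in the first $T$ rounds, then*

$$\mathrm{Regret}_T(\mathbf U)\le\sqrt{2(n+1)L}+2n+1.$$

**Proof:** Let $\rho=\mathrm{Regret}_T(\mathbf U)$, which we may assume is nonnegative. If $\alpha_t>0$, then $c_t=0$ and $\|\mathbf g_t\|^2=1-\alpha_t^2\le2(1-\alpha_t)$. If $\alpha_t=0$, then $\|\mathbf g_t\|^2+c_t^2\le 2$. So in every round

$$\|\mathbf g_t\|^2+c_t^2\le2(1-\alpha_t)=2(1-\mathbf y_t\cdot\mathbf p_t)-2c_t .$$

The right sides sum to $2(L+\rho)-2b_{T+1}$. The first inequality of (4) now gives

$$\|\mathbf W_{T+1}\|_F^2+(b_{T+1}+1)^2\le2(L+\rho)+1.$$

Adding 1 to both sides of (2) and applying Cauchy–Schwarz, we get $(\rho+1)^2\le(n+1)(2L+2\rho+1)$. This rearranges to $(\rho-n)^2\le2(n+1)L+n(n+1)$, and the claim follows on taking square roots. ■

An additive term of order $n$ is unavoidable. For $t=1,\dots,n-1$, let $\mathbf x_t$ be the $t$-th standard basis vector and let $\mathbf y_t=\pm\mathbf x_t$ with independent fair signs. Every learner has expected loss $n-1$, while some diagonal rotation has loss $0$.

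## A Known Horizon

When $T$ is known, the same inequalities recover the constant of [HKW16].

**Theorem 4** *In the setting of Theorem 2, fix $T\ge1$ and replace $b_t$ by $\theta=\sqrt{T/n}$ in steps 2 and 4 of Algorithm 1. Then $\mathrm{Regret}_T(\mathbf U)\le\sqrt{nT}$ for every $\mathbf U\in\mathcal O(n)$.*

**Proof:** Inequality (2) is unchanged, and (3) becomes $\mathbf g_t\cdot\mathbf W_t\mathbf x_t\le-\theta c_t$. Hence $w=\|\mathbf W_{T+1}\|_F$ satisfies $w^2\le T-2\theta b_{T+1}$. By (2) and Cauchy–Schwarz,

$$\mathrm{Regret}_T(\mathbf U)\le\sqrt n\,w+\frac{T-w^2}{2\theta}=\sqrt{nT}-\frac{(w-\sqrt T)^2}{2\theta}\le\sqrt{nT}.\qquad■$$
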